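# Sharp limits on sampled spatial diffusion coupling in reaction-diffusion neural networks under fast aperiodically intermittent pinning control

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chen and Zhou showed that spatial diffusion coupling helps to synchronize delayed reaction-diffusion neural networks under aperiodically intermittent pinning control. We determine how much of this coupling can be used when the feedback is sampled and held. The nodes have one common diffusion coefficient $D>0$, the inner coupling matrices are scalar, and the network is strongly connected but may be directed. One sample is taken per control span, all links are silent during rest spans, and the schedule is run sufficiently fast. A design is called safe if it does not destabilize a network of heat equations in this regime.

Suppose the control widths repeat with period $q$ and the pinned coupling matrix has real spectrum with largest eigenvalue $\Lambda$. Then the supremum of the safe mean coupling strength is exactly $M_qD/\Lambda$, where $M_1=3.591\ldots$ and $M_q\sim4q$. For any fixed network, and schedules whose longest control width is at most $S$ times the mean width, the supremum has order $S^{1-2\alpha/\pi}$. Here $\alpha$ is the largest argument of an eigenvalue of the pinned matrix. The designs that we construct synchronize Lipschitz nodes with bounded time-varying delays once the mean strength passes a threshold that is sharp for this class. Thus strong sampled coupling requires unequal control widths, and suitably chosen ones suffice.

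## 1. Introduction

Neural networks whose states vary in space as well as in time are modelled by reaction-diffusion equations. Two such networks can be coupled through their states, or through the Laplacians of their states. The second mechanism, called spatial diffusion coupling, was introduced in [2, 3]. Liu, Chen and Zhou [1] chose its sign so that it promotes synchronization. They combined it with pinning of a single node [4] and aperiodically intermittent control [5], and obtained criteria that allow asymmetric coupling and large time-varying delays.

The protocol of [1] reads the Laplacians continuously, whereas a digital controller reads them at discrete times and holds the values. Sampled-data synchronization of reaction-diffusion networks has been studied with feedback of the states; see, for example, [6]. For parabolic systems, fast sampling preserves stability when the feedback is compact [7], but in general infinite-dimensional systems it need not [8]. Spatial diffusion coupling has the same differential order as the equation, so it is not covered by the positive result of [7]. Indeed, we show that sampling the protocol of [1] in any repeating pattern destabilizes nodes with bounded activations once the coupling strength exceeds an explicit multiple of $D$ (Theorem 1).

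We therefore let the coupling rest together with the pinning controller, and ask *how large the time-averaged coupling strength can be, and how this depends on the irregularity of the control spans*. We treat a common diffusion coefficient $D>0$, scalar inner coupling matrices, and schedules that are run sufficiently fast. In this setting the answer has three parts.

1. Control widths proportional to $1,\frac12,\dots,\frac1q$, with $q$ large, retain almost all of any prescribed strength. They synchronize every network of this type covered by the static criterion of [1] (Theorems 2 and 3).
2. With equal control widths, the safe mean strength is bounded by a constant multiple of $D$, whatever the gain and the rest spans. For widths of period $q$ and real spectrum, we find the exact supremum (Theorem 4).
3. For general schedules with peak-to-mean width ratio at most $S$, the supremum has order $S^{1-2\alpha/\pi}$, where $\alpha$ is the spectral angle of the pinned coupling matrix (Theorem 5).

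In [1, 5], unequal spans are an irregularity that the criteria tolerate. Here they are what makes strong coupling possible.

Several ideas come from other fields. Gaining stability from unequal steps goes back to Richardson iteration [9] and super-time-stepping [10]. Alternating a large explicit step with a damping phase is the principle of projective integration [11], and our extremal problem for $q=1$ is a continuum form of its stability condition. The constants $M_q$ belong to the theory of Markov's inequality with Laguerre weight [12, 13], where the growth $4q$ is due to Sklyarov [13]. The exponent $2-2\alpha/\pi$ behind Theorem 5 is that of Szegő's Markov inequality at a corner [14]. What is new, to our knowledge, is the set of matching bounds for sampled networks, including non-repeating schedules, and their attainment for nonlinear delayed nodes.

Section 2 collects assumptions and lemmas. Section 3 gives the model and the theorems, and Section 4 evaluates them on the example of [1]. Section 5 concludes. The theorems are proved in the appendices.

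## 2. Preliminaries

Let $\Omega=\{x\in\mathbb R^m:|x_k|<l_k\}$. The Dirichlet eigenvalues $\mu$ of $-\Delta$ on $\Omega$ are unbounded, and the least is $\mu_1=\sum_k\pi^2/(4l_k^2)$. A single node is

$$
\partial_tw=D\Delta w-Cw+Ag(w)+Bh\big(w(t-\tau(t),x)\big)+\eta,\qquad w|_{\partial\Omega}=0. \tag{1}
$$

Here $w\in\mathbb R^n$, $D>0$ is a scalar, and $C=\mathrm{diag}(c_1,\dots,c_n)>0$. Initial data lie in $C([-\tau,0];L^2)$, and $\|\cdot\|$ denotes the $L^2$ norm or the spectral norm of a matrix.

**Assumption 1.** The maps $g,h$ are Lipschitz with constants $g^\star,h^\star$. The delay is measurable, with $0\le\tau(t)\le\tau$.

Let $L_1\in\mathbb R$ and $L_2\ge0$ be any constants such that, for all $w,w',v,v'\in\mathbb R^n$,

$$
(w-w')^T\big[-C(w-w')+A(g(w)-g(w'))+B(h(v)-h(v'))\big]\le L_1|w-w'|^2+L_2|v-v'|^2. \tag{2}
$$

One can always take $L_2=\|B\|h^\star/2$ and $L_1=-\min_jc_j+\|A\|g^\star+L_2$.

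For $L\ge0$, the scalar *linear node* $\partial_tw=D\Delta w+Lw$ has the form (1), with $L_1=L$ and $L_2=0$. For $L=0$ we call it the *heat node*.

The coupling matrix $\Xi=(\xi_{jk})\in\mathbb R^{N\times N}$ is irreducible, with nonnegative off-diagonal entries and zero row sums. For a pinning gain $\sigma>0$, the *pinned coupling matrix* is

$$
K=-\Xi+\mathrm{diag}(\sigma,0,\dots,0).
$$

Its eigenvalues $\lambda$ have positive real parts [4], so $K$ is a nonsingular irreducible M-matrix. Hence $K^{-1}$ is entrywise nonnegative. The eigenvalue $\lambda_*$ of least real part is real and has positive left and right eigenvectors. We write

$$
\Lambda=\max|\lambda|,\qquad \Lambda_R=\max\operatorname{Re}\lambda,\qquad \alpha=\max|\arg\lambda|\in[0,\pi/2).
$$

The following diagonal scaling is standard.

**Lemma 1.** There is a positive diagonal matrix $P$ with $PK+K^TP\ge2\lambda_*P$.

*Proof.* Let $u,v$ be the positive left and right eigenvectors, and put $P=\mathrm{diag}(u_j/v_j)$. The symmetric matrix $W=PK+K^TP-2\lambda_*P$ has nonpositive off-diagonal entries, and $Wv=0$. Therefore

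$$
y^TWy=-\sum_{j<k}W_{jk}v_jv_k\,(y_j/v_j-y_k/v_k)^2\ge0.\qquad\square
$$

A *schedule* is a sequence $0=t_0<s_0\le t_1<s_1\le\cdots$. Its control widths are $\theta_i=s_i-t_i$, and its rest widths are $r_i=t_{i+1}-s_i\ge0$. All schedules below satisfy the next assumption.

**Assumption 2.** We have $\inf_i\theta_i>0$ and $\sup_i(t_{i+1}-t_i)<\infty$. The means $\bar\theta=\lim_k k^{-1}\sum_{i<k}\theta_i$ and $\bar\omega=\lim_kt_k/k$ exist.

**Definition 1.** The *peak-to-mean ratio* of a schedule is $S=\sup_i\theta_i/\bar\theta$. The schedule is *$q$-cyclic* if $(\theta_{i+q},r_{i+q})=(\theta_i,r_i)$ for all $i$.

A $q$-cyclic schedule has $S\le q$. Periodically intermittent control is the case $q=1$. Cyclic schedules with unequal widths are aperiodic in the terminology of [1, 5].

The effect of holding a sample is described by

$$
\varphi_\kappa(y)=\mathrm e^{-Dy}-\frac{\kappa}{D}\big(1-\mathrm e^{-Dy}\big),\qquad y\ge0,
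$$

where $\kappa$ is a complex number or a matrix. We compare it with $\ell_\phi(y)=\log|1-y\mathrm e^{\mathrm i\phi}|$.

**Lemma 2.** Let $\kappa\ne0$ have argument $\phi\in[0,\pi/2)$. Put $H_0=1$, and $H_\phi=1+1/\sin\phi$ for $\phi>0$. Then there is $\kappa'\ge|\kappa|$ such that

$$
\log|\varphi_\kappa(y)|\ge\ell_\phi(\kappa'y)-H_\phi Dy\qquad(y\ge0).
$$

*Proof.* If $\phi=0$, then $\varphi_\kappa$ vanishes at $y_*=D^{-1}\log(1+D/\kappa)\le1/\kappa$, and

$$
\frac{\varphi_\kappa(y)}{1-y/y_*}=(D+\kappa)\,y_*\int_0^1\mathrm e^{-D(ty+(1-t)y_*)}\,dt.
$$

The right side equals $1$ at $y=0$, so it is at least $\mathrm e^{-Dy}$. Take $\kappa'=1/y_*$.

If $\phi>0$, write $\varphi_\kappa(y)=\mathrm e^{-Dy}(1-\kappa y')$ with $y'=(\mathrm e^{Dy}-1)/D$. Then $0\le\log(y'/y)\le Dy$. Also $|t\ell_\phi'(t)|\le|t^{-1}-\mathrm e^{\mathrm i\phi}|^{-1}\le1/\sin\phi$ for all $t>0$. So $\kappa'=|\kappa|$ works. $\square$

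**Definition 2.** $M_q$ is the supremum of $-p'(0)$ over real polynomials $p$ of degree at most $q$ such that $p(0)=1$ and $|p(z)|\le\mathrm e^z$ for $z\ge0$.

The next lemma is an endpoint version of Sklyarov's result [13]. We include a proof because of the extra condition $p(0)=1$.

**Lemma 3.** $M_1=3.591\ldots$ is the root of $M\log M=M+1$. Moreover, $M_q\le4q$ and $M_q/q\to4$.

*Proof.* We have $M_1=\min_{z>0}(1+\mathrm e^z)/z$, which gives the first claim.

Let $\mathcal L_k(z)=L_k^{(-1/2)}(2z)/L_k^{(-1/2)}(0)$ be the normalized Laguerre polynomials. We use three classical facts [15, Ch. 18].

- The Hermite function $Y(u)=\mathrm e^{-u^2/2}\mathcal L_q(u^2/2)$ has $q$ positive zeros and solves $Y''+(4q+1-u^2)Y=0$.
- We have $\mathcal L_k'(0)=-4k$ and $|\mathcal L_k'(z)|\le4k\mathrm e^z$ for $z\ge0$. This follows from $(L_k^{(-1/2)})'=-L_{k-1}^{(1/2)}$ and $|L_j^{(1/2)}(y)|\le L_j^{(1/2)}(0)\mathrm e^{y/2}$.
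- With the Poisson weights $W_k=\mathrm e^{-a}a^k/k!$, we have $\sum_kW_k\mathcal L_k(z)=\cos\sqrt{8az}$.

After each positive zero, $|Y|$ has a local maximum. By the differential equation, it lies in the region $u^2<4q+1$. There the function $Y^2+Y'^2/(4q+1-u^2)$ increases from its value $1$ at $u=0$. So there are $0<z_1<\dots<z_q$ with $(-1)^j\mathcal L_q(z_j)>\mathrm e^{z_j}$.

For $p$ as in Definition 2, the polynomial $(\mathcal L_q-p)/z$ has degree at most $q-1$ and sign $(-1)^j$ at $z_j$. All its zeros therefore lie in $(z_1,z_q)$, and it is negative at $0$. This gives $-p'(0)<4q$.

For the lower bound, fix $\beta\in(0,1)$ and take $a=\beta q$. Then $\varsigma=4\sum_{k>q}kW_k\to0$ as $q\to\infty$. The polynomial $p=\sum_{k\le q}W_k\mathcal L_k+\sum_{k>q}W_k$ satisfies

$$
p(0)=1,\qquad -p'(0)=4a-\varsigma,\qquad |p(z)-\cos\sqrt{8az}|\le\varsigma(\mathrm e^z-1).
$$

Hence $|p(z)|\le\mathrm e^z$ once $\varsigma\le1$, and $\liminf M_q/q\ge4\beta$. $\square$

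## 3. Main results

### 3.1. Network model

Let $w^0$ be a target solution of (1). We take the protocol of [1] with inner coupling matrices $\Gamma^1=c\gamma I$ and $\Gamma^2=cI$, where $c>0$ and $\gamma\ge0$. The case $\gamma=0$ is pure spatial diffusion coupling.

The schedule is run on a time scale $\varepsilon>0$. For $t\in[\varepsilon t_i,\varepsilon s_i)$, node $j$ obeys (1) with the added input

$$
c(\gamma-\Delta)\Big[\sum_{k=1}^N\xi_{jk}w^k+\sigma\delta_{j1}(w^0-w^1)\Big](\varepsilon t_i,x).
$$

There is no input during rest spans. The error $e=(w^j-w^0)_{j=1}^N$ thus satisfies

$$
\partial_te=D\Delta e+F(t)-
\begin{cases}
c(\gamma-\Delta)(K\otimes I)\,e(\varepsilon t_i), & t\in[\varepsilon t_i,\varepsilon s_i),\\
0, & t\in[\varepsilon s_i,\varepsilon t_{i+1}),
\end{cases} \tag{3}
$$

where $F$ collects the differences of the reaction terms. Since $r_i=0$ is allowed, the model also covers several consecutive samples with no rest between them.

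Solutions are understood in the mild sense: on $[\varepsilon t_i,\varepsilon t_{i+1}]$,

$$
e(t)=\Phi_i(t)\,e(\varepsilon t_i)+\int_{\varepsilon t_i}^t\mathrm e^{(t-s)D\Delta}F(s)\,ds. \tag{4}
$$

On the spatial mode with eigenvalue $\mu$, the operator $\Phi_i(t)$ acts as the matrix $\mathrm e^{-D\mu t''}\varphi_{c(1+\gamma/\mu)K}(\mu t')$. Here $t'$ and $t''$ are the control time and rest time elapsed since $\varepsilon t_i$. These operators are uniformly bounded and strongly continuous on $L^2$. The usual contraction argument therefore gives a unique global continuous solution.

A *design* is a strength $c$ together with a schedule. Its *mean strength* $\bar c$ and its *threshold* $\nu$ are

$$
\bar c=c\,\bar\theta/\bar\omega,\qquad \nu=D\mu_1+\bar c\,\lambda_*(\gamma+\mu_1).
$$

**Definition 3.** A design is *safe* if there is $\varepsilon_0>0$ such that, for heat nodes and every $\varepsilon<\varepsilon_0$, all solutions of (3) are bounded.

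Heat nodes synchronize without any input, so safety is a minimal requirement.

**Definition 4.** A $q$-cyclic design is *damping* if the function

$$
R(z;\kappa)=\prod_{i=0}^{q-1}\mathrm e^{-Dr_iz}\varphi_\kappa(\theta_iz)
$$

satisfies $\sup_{z\ge z_0}|R(z;c\lambda)|<1$ for every $z_0>0$ and every eigenvalue $\lambda$ of $K$.

### 3.2. Sampled coupling that never rests

In [1] only the pinning term is switched off. The first theorem explains why (3) switches off the coupling as well.

**Theorem 1.** Let $N\ge2$, let Assumption 1 hold, and let $g,h$ be bounded. Given sampling times $0=a_0<a_1<\cdots$, consider

$$
\partial_te=D\Delta e+F(t)-c(\gamma-\Delta)(K_i\otimes I)\,e(a_i),\qquad t\in[a_i,a_{i+1}),
$$

where $K_i=K$ (pinning on) or $K_i=-\Xi$ (pinning off). Suppose the sequence $(a_{i+1}-a_i,K_i)$ is periodic and the pinning is sometimes off. Let $G$ be the geometric mean of the moduli of the nonzero eigenvalues of $\Xi$. If $cG>D$, then some solution has unbounded error.

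Appendix A contains the proof. The conclusion holds however short the sampling intervals are.

### 3.3. Complete synchronization with one sample per control span

**Theorem 2.** Let Assumption 1 hold.

(i) Suppose the design is damping and $L_1+L_2<\nu$. Let $\delta>0$ satisfy $\delta+L_1+L_2\mathrm e^{2\delta\tau}<\nu$. Then there are $\varepsilon_0,Z>0$ such that, for $\varepsilon<\varepsilon_0$, every solution of (3) satisfies

$$
\|e(t)\|\le Z\mathrm e^{-\delta t}\sup_{-\tau\le s\le0}\|e(s)\|\qquad(t\ge0).
$$

In particular, damping designs are safe.

(ii) For any design satisfying Assumption 2 and any $L>\nu$, the network of linear nodes with coefficient $L$ has unbounded solutions for all small $\varepsilon$.

The proof is in Appendix B. The next theorem shows that damping designs exist for every strength.

**Theorem 3.** Given $c>0$, put

$$
y_0=\min_\lambda\frac{2\operatorname{Re}(D+c\lambda)}{|D+c\lambda|^2},\qquad r=1+\frac{\log\max\{1,c\Lambda/D\}}{Dy_0}.
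$$

For every $q$, a $q$-cyclic design with control widths $1,\frac12,\dots,\frac1q$ and total rest $r$ per cycle is damping. Its mean strength tends to $c$ as $q\to\infty$. Consequently, if Assumption 1 holds and

$$
L_1+L_2<D\mu_1+c\lambda_*(\gamma+\mu_1), \tag{5}
$$

then for each sufficiently large $q$ the network synchronizes exponentially for all sufficiently small $\varepsilon$.

The proof is in Appendix C.

**Remark 1.** For the networks considered here, the hypothesis $\beta_1>\alpha_2$ of [1, Theorem 1] implies (5). Indeed, the constants $\alpha_1/2$ and $\alpha_2/2$ of [1] are admissible as $L_1$ and $L_2$, and $\sum_kl_k^{-2}\le\mu_1$. The spectral constant used there is the least eigenvalue of the symmetric part of $P_0K$, for a diagonal matrix $0<P_0\le I$. Testing on the positive eigenvector of $K$ shows that it is at most $\lambda_*$. So continuous measurement can be replaced by sampling at the same strength, provided that the schedule may be chosen.

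### 3.4. The largest safe mean strength

By Theorem 2, the performance of a damping design is governed by $\bar c$. We now determine how irregular a schedule must be to allow a given $\bar c$.

**Theorem 4.** Let Assumption 2 hold and let $\theta_{i+q}=\theta_i$ for all $i$. The rest widths need not repeat. Then every safe design satisfies

$$
\bar c\le\frac{M_qD}{\Lambda_R}\le\frac{4qD}{\Lambda_R}.
$$

If $K$ has real spectrum, there are damping $q$-cyclic designs with $\bar c$ arbitrarily close to $M_qD/\Lambda_R$.

The proof is in Appendix D.

**Corollary 1.** Let $K$ have real spectrum. Consider the $L\ge0$ for which some design with $q$-periodic control widths synchronizes each network with $L_1+L_2\le L$, for all sufficiently small $\varepsilon$. Their supremum is

$$
D\mu_1+M_qD(\gamma+\mu_1)\,\lambda_*/\Lambda.
$$

*Proof.* The class contains the heat node, so such a design is safe. It also contains the linear node with coefficient $L$, so $L\le\nu$ by Theorem 2(ii). Theorem 4 gives the upper bound. Theorems 4 and 2(i) give the lower bound. $\square$

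**Remark 2.** Let $\gamma=0$. For safe designs with equal control widths, Theorem 4 gives $\nu\le(1+M_1)D\mu_1<4.6D\mu_1$ on every network. This includes a uniform sampling clock with any on-off pattern allowed by Assumption 2.

If $\Xi$ is symmetric, the limit is more severe. Testing $(K-\lambda_*I)(\Lambda I-K)\ge0$ on the all-ones vector gives $\sigma^2+N\lambda_*\Lambda\le\sigma(\lambda_*+\Lambda)$. Hence $4N\lambda_*\Lambda\le(\lambda_*+\Lambda)^2$, and so $\Lambda/\lambda_*\ge4N-3$. Doubling the uncoupled threshold $D\mu_1$ then requires $q\ge N$.

The last theorem drops all periodicity and accounts for asymmetry.

**Theorem 5.** Let $\lambda_\alpha$ be an eigenvalue of $K$ with argument $\alpha$. There are constants $Q_1,Q_2>0$, depending only on $\alpha$, with the following properties.

(i) Every safe design satisfying Assumption 2 has

$$
\bar c\le Q_2\frac{D}{|\lambda_\alpha|}\,S^{1-2\alpha/\pi}.
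$$

(ii) For every $q\ge1$ there is a damping $q$-cyclic design, hence one with $S\le q$, such that

$$
\bar c\ge Q_1\frac D\Lambda\,q^{1-2\alpha/\pi}.
$$

The proof is in Appendix E. For $\alpha>0$, the widths in (ii) follow the power law $\theta_j\propto(J+j)^{-(2-2\alpha/\pi)}$, where $J$ depends only on $\alpha$.

**Remark 3.** For a fixed network, the least peak-to-mean ratio and the least cycle length that allow a large safe mean strength $\bar c$ both have order

$$
(\bar c/D)^{\pi/(\pi-2\alpha)}.
$$

This is linear for undirected networks. For the directed ring with unit weights and $N\ge3$, the eigenvalues other than $\lambda_*$ tend to $1-\mathrm e^{2\pi\mathrm ik/N}$, $0<k<N$, as $\sigma\to0$. Then $\alpha\to\pi/2-\pi/N$, and the exponent tends to $N/2$.

**Remark 4.** The bounds do not involve $\gamma$. They restrict the spatial part of the hybrid coupling and leave the state gain $c\gamma$ free. They concern designs that work for all small $\varepsilon$, and do not cover a slow schedule tuned to individual eigenvalues of one domain. The constructions in Theorems 4 and 5 use a large peak strength $c$ and short control spans. The constants $\varepsilon_0$ and $Z$ in Theorem 2 depend on the design and on the nodes, and we have not optimized them.

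## 4. Numerical example

We evaluate the theorems on the four-node network of [1, Section 4]. The figures below come from the formulas, not from simulation. There $D=0.1$, $\Omega=(-4,4)$, $\gamma=1$, $\sigma=2$, $g=h=\tanh$, $C=I$, and

$$
A=\begin{pmatrix}2&-0.1\\-5&3\end{pmatrix},\quad
B=\begin{pmatrix}-1.5&-0.1\\-0.2&-2.5\end{pmatrix},\quad
\Xi=\begin{pmatrix}-2&1&0&1\\1&-2&1&0\\1&0&-2&1\\0&1&1&-2\end{pmatrix}.
$$

The nonzero eigenvalues of $-\Xi$ are $2$ and $3\pm\mathrm i$, so $G=20^{1/3}$. By Theorem 1, every repeating sampled version of the original intermittent protocol has unbounded solutions when $c>0.037$. The strengths used in [1] with continuous measurement are $3.5$ and $250$.

The eigenvalues of $K$ are approximately $0.308$, $2.406$ and $3.643\pm0.461\mathrm i$. We may take $L_1+L_2=-1+\|A\|+\|B\|\approx7.62$, and we have $\nu\approx0.015+0.356\,\bar c$. Thus a sufficiently fast damping design with $\bar c\ge22$ synchronizes the network. Such designs exist for every $c>22$ by Theorem 3.

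By Theorem 4, a safe design with equal control widths has $\bar c<0.1$. A safe cyclic design with $\bar c\ge22$ needs more than $200$ control spans per cycle. The exponent in Theorem 5 is about $0.92$.

## 5. Conclusion

We have studied sampled spatial diffusion coupling with a common diffusion coefficient, scalar inner coupling and fast schedules. The safe mean strength is limited by the irregularity of the control widths. The limit is exact for repeating widths and real spectrum, and exact in order for every strongly connected network. Harmonic widths recover the synchronization range of the static criterion of [1] for these networks. Unequal diffusion coefficients and an adaptive choice of the widths remain to be studied.

## Appendix A: Proof of Theorem 1

Let $q$ be the period. We first show that $W=K_{q-1}\cdots K_0$ has spectral radius at least $G^q$.

Let $\mathbf 1$ be the all-ones vector, and let $p>0$ satisfy $p^T\Xi=0$ and $p^T\mathbf 1=1$. The adjugate of $-\Xi$ is $G^{N-1}\mathbf 1p^T$, so

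$$
\det K=\sigma p_1G^{N-1}.
$$

Put $y=K^{-1}\mathbf 1$. Then $1=p^TKy=\sigma p_1y_1$. For $j\ne1$ we have $\sum_k\xi_{jk}(y_j-y_k)=1>0$, so the least entry of $y$ is $y_1$. Since $K^{-1}\ge0$, it follows that $K^{-k}\mathbf 1\ge(\sigma p_1)^{-k}\mathbf 1$ for all $k\ge0$.

Write matrices in blocks according to $\mathbb R^N=\mathbb R\mathbf 1\oplus p^\perp$. By Cramer's rule, the lower right block of $K^k$ has determinant

$$
\det(K^k)\;p^TK^{-k}\mathbf 1\ge G^{k(N-1)}.
$$

The matrix $-\Xi$ is block diagonal. Its first block is zero and its second has determinant $G^{N-1}$. Hence $-\Xi K^k$ is block triangular, and its lower right block has determinant at least $G^{(k+1)(N-1)}$.

A cyclic rotation of the factors of $W$ preserves the eigenvalues and makes $W$ a product of such matrices. Its lower right block then has size $N-1$ and determinant at least $G^{q(N-1)}$. This proves the claim.

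Now let $Y(t)\in\mathbb R^N$ be the coefficients of the first neuron's errors along an eigenfunction with eigenvalue $\mu$. Then

$$
\dot Y=-(D\mu+c_1)Y-c(\gamma+\mu)K_iY(a_i)+f(t),
$$

where $f$ is bounded independently of the solution, because $g$ and $h$ are bounded. One period maps $Y$ to $W_\mu Y$ plus a bounded term, and $W_\mu\to(-c/D)^qW$ as $\mu\to\infty$.

Since $cG>D$, we can fix $\mu$ so that $W_\mu$ has an eigenvalue of modulus $\varrho>1$. Let $u$ be a corresponding left eigenvector. For some constant $Q$,

$$
|u^TY(a_{(k+1)q})|\ge\varrho\,|u^TY(a_{kq})|-Q.
$$

Any initial error with $|u^TY(0)|>Q/(\varrho-1)$ gives an unbounded solution. $\square$

## Appendix B: Proof of Theorem 2

**Part (i).** We use the equivalent norm and inner product weighted by $P\otimes I$, with $P$ from Lemma 1. Since $P$ is diagonal, (2) gives

$$
\langle e(t),F(t)\rangle\le L_1\|e(t)\|^2+L_2\|e(t-\tau(t))\|^2. \tag{6}
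$$

Let $d=\varepsilon t_q$ be the duration of a cycle. We choose a small $\zeta\in(0,1)$ first, and then $\zeta_1,\varepsilon_0\in(0,\zeta]$. Constants in $O(\cdot)$ do not depend on $\zeta,\zeta_1,\varepsilon$, the cycle or the solution.

Let $\Pi$ be the orthogonal projection onto the modes with $\varepsilon\mu\le\zeta$. Put $u_k=\Pi e(kd)$ and $v_k=e(kd)-u_k$.

Take any $E_0>\zeta_1^{-1}\sup_{[-\tau,0]}\|e\|$, and set $E(t)=E_0\mathrm e^{-\delta t}$ and $E_k=E(kd)$. We claim that $\|e(t)\|<E(t)$ for all $t\ge0$. This gives the result with $Z=1/\zeta_1$.

Suppose equality first occurs at $t^*$, where $k^*d\le t^*<(k^*+1)d$. Up to that time, $\|F(t)\|=O(E(t))$. All estimates below concern times $t\le t^*$.

*High modes.* When $F=0$, one cycle acts on the mode $\mu$ as

$$
R_\mu=R\big(\varepsilon\mu;\,c(1+\gamma/\mu)K\big).
$$

Here $R(z;\cdot)$ is a polynomial of degree at most $q$ whose coefficients are bounded uniformly in $z\ge0$. In a suitable basis of $\mathbb C^N$, the matrix $K$ is as close as we wish to the diagonal matrix of its eigenvalues. On the high modes we also have $\gamma/\mu\le\gamma\varepsilon/\zeta$.

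The damping property therefore gives a Hilbert norm $|\cdot|_*$ on $\mathbb C^N$ and a number $\vartheta<1$ such that $|R_\mu|_*\le\vartheta$ on all high modes, for all small $\varepsilon$. Both depend on $\zeta$ but not on $\varepsilon$. Applying (4) on the $q$ spans of a cycle gives, in the corresponding $L^2$ norm,

$$
\|v_{k+1}\|_*\le\vartheta\|v_k\|_*+Q_\zeta\,\varepsilon E_k.
$$

For small $\varepsilon$ we have $\vartheta\mathrm e^{\delta d}\le(1+\vartheta)/2$. Iteration then gives $\|v_k\|\le Q'_\zeta(\zeta_1+\varepsilon)E_k$. We choose $\zeta_1$ and $\varepsilon_0$ so that this is at most $\zeta E_k$.

On the range of $\Pi$, both $\Phi_i(t)$ and the heat semigroup in (4) are $I+O(\zeta)$. On its complement they are uniformly bounded. Consequently,

$$
\|e(t)-u_k\|=O(\zeta E_k)\qquad\text{for } kd\le t\le(k+1)d. \tag{7}
$$

*Low modes.* If $\varepsilon\mu\le\zeta$, then

$$
R_\mu=I-d\big[D\mu I+\bar c(\gamma+\mu)K\big]+O(\varepsilon^2\mu^2).
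$$

Put $\nu_\mu=D\mu+\bar c\lambda_*(\gamma+\mu)\ge\nu$, and note that $\varepsilon^2\mu^2=O(\zeta d\nu_\mu)$. For small $\zeta$, Lemma 1 gives

$$
\|R_\mu\|^2\le1-2d\nu_\mu\big(1-O(\zeta)\big)\le1-2d\nu+O(\zeta d).
$$

Let $\mathcal R$ act as $R_\mu$ on each mode. By (4),

$$
u_{k+1}=\mathcal Ru_k+\int_{kd}^{(k+1)d}\Pi F\,dt+O(\zeta dE_k).
$$

We square this and use $\mathcal Ru_k=u_k+O(\zeta E_k)$ in the cross term:

$$
\|u_{k+1}\|^2\le(1-2d\nu)\|u_k\|^2+2\int_{kd}^{(k+1)d}\langle u_k,F\rangle\,dt+O(\zeta dE_k^2).
$$

By (6) and (7), the integrand is at most $L_1\|u_k\|^2+\big(L_2\mathrm e^{2\delta\tau}+O(\zeta)\big)E_k^2$.

Put $U_k=\|u_k\|^2/E_k^2\le1$ and $\chi=\nu-L_1-\delta>L_2\mathrm e^{2\delta\tau}$. For a constant $Q$ independent of $\zeta$, we obtain

$$
U_{k+1}\le(1-2d\chi)U_k+2d\big(L_2\mathrm e^{2\delta\tau}+Q\zeta\big)\qquad(k<k^*).
$$

We may assume $2d\chi\le1$. Induction then gives

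$$
U_{k^*}\le\max\big\{\zeta^2,\ (L_2\mathrm e^{2\delta\tau}+Q\zeta)/\chi\big\}.
$$

By (7), $1=\|e(t^*)\|/E(t^*)\le U_{k^*}^{1/2}+O(\zeta)$. The right side is less than $1$ if $\zeta$ was chosen small enough. This contradiction proves the claim.

**Part (ii).** Take $e$ proportional to the first eigenfunction of $-\Delta$ times the positive eigenvector of $K$. The $i$th span multiplies it by

$$
1+\varepsilon\big[(L-D\mu_1)(t_{i+1}-t_i)-c\lambda_*(\gamma+\mu_1)\theta_i\big]+O(\varepsilon^2),
$$

uniformly in $i$. The averages of the logarithms of these factors have lower limit $\varepsilon\bar\omega(L-\nu)+O(\varepsilon^2)$. This is positive for small $\varepsilon$. $\square$

## Appendix C: Proof of Theorem 3

We have $\varphi_{c\lambda}(y)=1-(D+c\lambda)u$ with $u=(1-\mathrm e^{-Dy})/D\in[0,y]$. Hence $|\varphi_{c\lambda}(y)|\le1$ for $y\le y_0$.

For every $y\ge0$, the number $\varphi_{c\lambda}(y)$ is a convex combination of $1$ and $-c\lambda/D$. Its modulus is therefore at most $V=\max\{1,c\Lambda/D\}$.

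At most $z/y_0$ positive integers $j$ satisfy $z/j>y_0$. So, for every $q$,

$$
|R(z;c\lambda)|\le\mathrm e^{-Drz}\,V^{z/y_0}=\mathrm e^{-Dz},
$$

and the design is damping.

The control time per cycle, $\sum_{j\le q}1/j$, tends to infinity while the rest time stays equal to $r$. Thus $\bar c\to c$. The last assertion follows from Theorem 2(i). $\square$

## Appendix D: Proof of Theorem 4

We begin with a consequence of safety that is also used in Appendix E. For heat nodes, take an eigenvector of $K$ with eigenvalue $\lambda$, multiplied by a spatial eigenfunction with eigenvalue $\mu$. Complex data are allowed, since real and imaginary parts evolve separately.

Put $z=\varepsilon\mu$ and $\kappa=c\lambda(1+\gamma/\mu)$. The $i$th span multiplies this solution by $\mathrm e^{-Dr_iz}\varphi_\kappa(\theta_iz)$. A safe design therefore satisfies

$$
\limsup_{k\to\infty}\frac1k\sum_{i<k}\log|\varphi_\kappa(\theta_iz)|\le D(\bar\omega-\bar\theta)z\qquad(0<z<\varepsilon_0\mu). \tag{8}
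$$

**Upper bound.** Choose $\lambda$ with real part $\Lambda_R$. For $q$-periodic widths, (8) becomes

$$
\prod_{i<q}|\varphi_\kappa(\theta_iz)|\le\mathrm e^{qD(\bar\omega-\bar\theta)z}.
$$

Fixing $z$ and letting $\mu\to\infty$ shows that this holds with $\kappa=c\lambda$ for all $z>0$.

Taking real parts gives $|\varphi_{c\lambda}|\ge|\varphi_{c\Lambda_R}|$. By Lemma 2 there is $\kappa'\ge c\Lambda_R$ with

$$
\Big|\prod_{i<q}(1-\kappa'\theta_iz)\Big|\le\mathrm e^{qD\bar\omega z}\qquad(z\ge0).
$$

After rescaling $z$, Definition 2 gives $\kappa'q\bar\theta\le M_q\,qD\bar\omega$. Hence $\bar c\Lambda_R\le M_qD$. The second inequality of the theorem is Lemma 3.

**Attainment.** The next lemma turns polynomials into designs. It does not require a real spectrum.

**Lemma 4.** Let $b_1,\dots,b_q>0$ satisfy $\prod_j|1-b_j\lambda z|\le\mathrm e^z$ for all $z\ge0$ and all eigenvalues $\lambda$ of $K$. Then there are damping $q$-cyclic designs with $\bar c$ arbitrarily close to $D\sum_jb_j$.

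*Proof.* Fix $r>1/D$. Take control widths $b_j/c$ and total rest $r$ per cycle. As $c\to\infty$, we have $\bar c\to\sum_jb_j/r$ and

$$
R(z;c\lambda)\to R_\infty(z)=\mathrm e^{-Drz}\prod_j(1-b_j\lambda z).
$$

The convergence is locally uniform in $z\in\mathbb C$, so the derivatives converge as well.

On the real axis, $|R_\infty|^2$ has a negative derivative at $0$, and $|R_\infty(z)|<1$ for $z>0$. Since $R(0;c\lambda)=1$, it follows that $|R(z;c\lambda)|<1$ on any fixed interval $(0,z_1]$ once $c$ is large.

Moreover, $|R(z;c\lambda)|\le\mathrm e^{-Drz}\prod_j(1+b_j\Lambda z)$ for every $c$. We fix $z_1$ so that this bound is at most $1/2$ for $z\ge z_1$. The design is then damping for large $c$. Finally, let $r$ decrease to $1/D$. $\square$

Let $p$ be as in Definition 2, and write $p(z)=\prod_{j\le q}(1-b_jz)$ with $b_j\in\mathbb C$. Replace each $b_j$ by $\max\{\operatorname{Re}b_j,0\}$. This does not increase $|p|$ on $[0,\infty)$ and does not decrease $\sum_jb_j=-p'(0)$.

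Next, replace any zero $b_j$ by a small $\varsigma>0$ and divide all the $b_j$ by $1+q\varsigma$. The bound $|p(z)|\le\mathrm e^z$ is preserved, because $|1-\varsigma z|\le\mathrm e^{\varsigma z}$. So $M_q$ is approached by polynomials with all $b_j>0$.

If the spectrum of $K$ is real, it lies in $(0,\Lambda_R]$. The numbers $b_j/\Lambda_R$ then satisfy the hypothesis of Lemma 4, which completes the proof. $\square$

## Appendix E: Proof of Theorem 5

Write $\ell=\ell_\alpha$, $\beta=2-2\alpha/\pi\in(1,2]$ and $\rho=1/\beta$. Constants denoted by $Q$ depend only on $\alpha$ and may change from line to line.

For $a\notin(-\infty,0]$ we have the classical integral

$$
\int_0^\infty\log(1+ay)\,y^{-1-\rho}\,dy=\frac{\pi a^\rho}{\rho\sin\pi\rho}.
$$

Take real parts at $a=\mathrm e^{\mathrm i(\alpha-\pi)}$, using monotone convergence when $\alpha=0$. Since $\rho(\pi-\alpha)=\pi/2$, we get

$$
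\int_0^\infty\ell(bz)\,z^{-1-\rho}\,dz=0\qquad\text{for every } b>0. \tag{9}
$$

So, with this weight, the damping that one control span gives at low frequencies equals the amplification that it causes at high frequencies. Both parts rest on this identity.

**Part (i).** Put $E=H_\alpha D\bar\omega$ and $X=1/E$. Fix $\mu$ with $\varepsilon_0\mu>X$. Apply Lemma 2 to $\kappa=c\lambda_\alpha(1+\gamma/\mu)$, which gives $\kappa'\ge c|\lambda_\alpha|$. Set

$$
b_i=\kappa'\theta_i,\qquad \bar b=\kappa'\bar\theta,\qquad \hat b=\sup_ib_i=S\bar b.
$$

By (8) and Lemma 2,

$$
\limsup_{k\to\infty}\frac1k\sum_{i<k}\ell(b_iz)\le Ez\qquad(0<z\le X). \tag{10}
$$

It suffices to prove $\bar b\le QES^{\beta-1}$. Put $z_0=\cos\alpha/\hat b$. If $z_0\ge X$, then $\bar b\le\hat b\le E$ and we are done. So let $z_0<X$, and consider any $b\in(0,\hat b]$.

For $y\le\cos\alpha$ we have $|1-y\mathrm e^{\mathrm i\alpha}|^2\le1-y\cos\alpha$, and so $\ell(y)\le-\frac12y\cos\alpha$. Hence

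$$
\int_0^{z_0}\ell(bz)z^{-1-\rho}dz\le-Q_0\,b\,\hat b^{\rho-1},\qquad Q_0=\frac{(\cos\alpha)^{2-\rho}}{2(1-\rho)}. \tag{11}
$$

For $z\ge X$ we have $\ell(bz)\le\log(1+bX)+\log(z/X)$. Also,

$$
\frac1X\int_0^X\ell(bz)\,dz\ge\int_0^1\log|1-bXt|\,dt\ge\log(1+bX)-Q.
$$

The last step holds because $\int_0^1\log|1-yt|\,dt-\log(1+y)$ is continuous on $[0,\infty)$ and tends to $-1$ at infinity. Therefore

$$
\int_X^\infty\ell(bz)z^{-1-\rho}dz\le\frac{X^{-\rho}}{\rho}\Big(\frac1X\int_0^X\ell(bz)\,dz+Q\Big). \tag{12}
$$

Combining (9), (11) and (12) gives

$$
Q_0\,b\,\hat b^{\rho-1}\le\int_{z_0}^X\ell(bz)z^{-1-\rho}dz+\frac{X^{-\rho}}{\rho}\Big(\frac1X\int_0^X\ell(bz)\,dz+Q\Big).
$$

Average this over $b=b_0,\dots,b_{k-1}$ and let $k\to\infty$. On $[0,X]$ we have $\ell(b_iz)\le\hat bX$, so the reverse Fatou lemma applies. With (10), it yields

$$
Q_0\,\bar b\,\hat b^{\rho-1}\le\frac{EX^{1-\rho}}{1-\rho}+\frac{X^{-\rho}}{\rho}\Big(\frac12+Q\Big).
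$$

The right side is a constant multiple of $E^\rho$. Since $\hat b=S\bar b$, we obtain $\bar b^{\rho}\le QE^\rho S^{1-\rho}$. That is, $\bar b\le QES^{\beta-1}$.

**Part (ii).** For $\alpha=0$, the assertion follows from Theorem 4 and Lemma 3. Let $\alpha>0$. We first find an integer $J=J(\alpha)\ge1$ such that

$$
\sum_{j>J}\ell(yj^{-\beta})\le0\qquad\text{for all } y>0. \tag{13}
$$

Put $f(u)=\ell(u^{-\beta})$. By (9), $\int_0^\infty f=0$. The function $f$ decreases from $+\infty$ to $\log\sin\alpha$, and then increases to $0$. Its only zero is $u_0=(2\cos\alpha)^{-\rho}$, and its total positive variation is $|\log\sin\alpha|$.

Let $f_0=u_0^{-1}\int_0^{u_0}f>0$, and choose $J\ge|\log\sin\alpha|/f_0$. With $a=y^{-\rho}$, the sum in (13) is $\sum_{j>J}f(ja)$. If $Ja\ge u_0$, every term is negative.

Otherwise, bound $f(ja)$ by the mean of $f$ on $[(j-1)a,ja]$ plus its positive variation on that interval. Since $f$ decreases on $(0,u_0)$,

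$$
\sum_{j>J}f(ja)\le-\frac1a\int_0^{Ja}f+|\log\sin\alpha|\le-Jf_0+|\log\sin\alpha|\le0.
$$

This proves (13).

Now truncate the series. Since $|\ell'|\le1/\sin\alpha$, we have $-\ell(y)\le y/\sin\alpha$. So (13) gives

$$
\sum_{j=J+1}^{J+q}\ell(yj^{-\beta})\le\frac y{\sin\alpha}\sum_{j>J+q}j^{-\beta}\le T_q\,y,\qquad T_q=\frac{q^{1-\beta}}{(\beta-1)\sin\alpha}.
$$

Set $b_j=(J+j)^{-\beta}/(T_q\Lambda)$ for $1\le j\le q$. Every eigenvalue has $|\arg\lambda|\le\alpha$, so for $z\ge0$,

$$
\sum_j\log|1-b_j\lambda z|\le\sum_j\ell(b_j|\lambda|z)\le\frac{|\lambda|}{\Lambda}\,z\le z.
$$

Thus Lemma 4 applies. Finally,

$$
\sum_jb_j\ge\frac{(\beta-1)\sin\alpha}{(J+1)^\beta}\cdot\frac{q^{\beta-1}}{\Lambda},
$$

and $\beta-1=1-2\alpha/\pi$. $\square$
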